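# The price of FDR control in ordered Gaussian model selection: a sharp constant, and the cost of one misplaced variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacroix and Martin balance the false discovery rate (FDR) against predictive risk in nested Gaussian regression by tuning the constant of a linear penalty. We determine the best balance that any procedure can reach, when the variance $\sigma^2$ is known and the $q$ regressors are linearly independent. The *price* of level $\alpha$ is the minimax excess risk over the best nested least-squares fit, among procedures with FDR at most $\alpha$. If all active variables come first and $q\ge\log(1/\alpha)$, the price is $\kappa\sigma^2\log(1/\alpha)+O(\sigma^2\sqrt{\log(1/\alpha)})$ as $\alpha\to0$, for every design, where $\kappa\approx2.51$ solves $1-2/\kappa=e^{-4/\kappa}$. For small $\alpha$ and $q\ge1/\alpha$, allowing a single inactive variable among the active ones raises the price to at least a constant times $\sigma^2/\alpha$, again for every design. With $s$ such variables, an orthogonal design, small $\alpha$ and $q\ge s/\alpha$, the price has exact order $\sigma^2s/\alpha$.

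**Keywords:** Ordered variable selection · FDR · Oracle inequality · Minimax lower bound · Gaussian regression

## 1 Introduction.

### 1.1 Problem statement.

We observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where the columns $X_1,\dots,X_q$ of the deterministic design come in a given order. A variable is active when its coefficient is non-zero.

Lacroix and Martin [12] assume that the active variables come first. They choose among the nested models $m_d=\mathrm{Span}(X_1,\dots,X_d)$ by least squares with penalty $K\sigma^2d$. They bound the FDR as a function of $K$, and calibrate $K$ from the data so that both the FDR and the predictive risk (PR) stay low. Their experiments also show that the FDR rises sharply when a few inactive variables are moved ahead of active ones.

This leaves two questions. How much predictive risk must any procedure give up to guarantee an FDR of at most $\alpha$? And how does the answer change when the order is slightly wrong?

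### 1.2 Related works.

**Prediction with ordered models.** Linear penalties with $K>1$ satisfy oracle inequalities [4]. For $K=2$, the excess over the oracle risk $r$ is $O(\sigma\sqrt r+\sigma^2)$ [11]. Bellec and Yang [2] reduce it to $O(\sigma^2)$ using $Q$-aggregation [8]. Cui and Yang [7] study how the order affects the oracle risks themselves. These results put no constraint on false discoveries.

**Error control with ordered models.** Woodroofe [17] analyses the overfitting of AIC through a random walk. Ordered testing procedures control the FDR [9, 10], and their power depends on the quality of the order [14].

The closest upper bound we know is for the Lepski-type "smallest accepted" rule of Spokoiny and Willrich [16]. That rule exceeds their oracle dimension $d$ with probability at most $\alpha$. With high probability, its distance to the oracle fit is $O(\sigma\sqrt{d+\log(q/\alpha)})$. This gives an oracle inequality with a leading constant above one and a remainder that depends on $q$.

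**Conflicts between selection and estimation.** Yang [18] proves that consistent selection excludes minimax-rate estimation. For unordered sparse vectors, FDR thresholding can be minimax [1], and Song and Cheng [15] determine how fast the FDR of a rate-minimax estimator can decay. We know of no earlier determination of the price of a given FDR level in the ordered problem.

### 1.3 Main contributions.

**The exact price under a correct order.** For $q\ge\log(1/\alpha)$ and $\alpha\to0$, we obtain matching bounds with leading term $\kappa\sigma^2\log(1/\alpha)$. The lower bound covers all procedures. The upper bound is an oracle inequality with leading constant one, whose remainder depends on neither the dimension nor the signal.

**The price of misplaced variables.** For orthogonal designs and small $\alpha$, we find the price up to absolute constants for every $q$ and every number $1\le s\le q$ of misplaced variables. The lower bound extends to all designs if $s=1$ or $\log(q+1)\le1/\alpha$.

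For small $\alpha$ and $q\ge\max(s,1)/\alpha$, the results read as follows.

| Order | Procedures | Designs | Price, in units of $\sigma^2$ |
|---|---|---|---|
| correct | all | all | $(\kappa+o(1))\log(1/\alpha)$ |
| correct | any calibration of $K$ | all | at least $c/\alpha$ |
| one misplaced variable | all | all | at least $c/\alpha$ |
| $s\ge1$ misplaced variables | all | orthogonal | of order $s/\alpha$ |

### 1.4 Outline of the paper.

Section 2 defines the price. Section 3 treats a correct order and Section 4 an imperfect one. Section 5 discusses the limitations, and Section 6 contains the proofs.

## 2 Model and notations.

The columns $X_1,\dots,X_q$ are linearly independent. When there are $p>n$ regressors, only the first $q=\min(n,p)$ are retained, as in [12]. The variance is known and **we set $\sigma=1$**; in general, all risks are multiplied by $\sigma^2$.

Throughout, $0<\alpha\le e^{-1}$, $L=\log(1/\alpha)$ and $[d]=\{1,\dots,d\}$. The letters $c,C,\alpha_0$ denote positive absolute constants, and $\Phi$ is the standard Gaussian distribution function.

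Let $u_1,\dots,u_q$ be the Gram–Schmidt basis of $X_1,\dots,X_q$. Put $\theta_j=\langle X\beta,u_j\rangle$ and
$$y_j=\langle Y,u_j\rangle=\theta_j+z_j,$$
so that the $z_j$ are independent standard Gaussians. With $\hat\beta_{m_d}$ the least-squares estimator on $m_d$, the criterion of [12] is
$$\mathrm{crit}_K(d)=\|Y-X\hat\beta_{m_d}\|^2+Kd=\|Y\|^2-\sum_{j\le d}(y_j^2-K),\qquad 0\le d\le q.$$

A *procedure* is a possibly randomized pair $(\hat S,\hat\beta)$ with $\hat S\subset[q]$ and $\hat\beta_j=0$ for $j\notin\hat S$. The set $\hat S$ need not be of the form $[d]$. We write $\bar D=\max\hat S$, with $\max\emptyset=0$. If $S^*$ is the support of $\beta$, define
$$\mathrm{FDR}_\beta=\mathbb E_\beta\frac{|\hat S\setminus S^*|}{\max(|\hat S|,1)},\qquad \mathrm{PR}_\beta=\mathbb E_\beta\|X\hat\beta-X\beta\|^2 .$$
The risk of the best nested least-squares fit is
$$r(\beta)=\min_{0\le d\le q}\Big(d+\sum_{j>d}\theta_j^2\Big),$$
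and the *regret* is $\mathrm{PR}_\beta-r(\beta)$. Predicting an independent copy of $Y$ would add $n$ to both risks and leave the regret unchanged.

Let $D^*=\max S^*$, which is also the last index with $\theta_j\ne0$. An inactive variable is *misplaced* if its index is below $D^*$. The signals with at most $s$ misplaced variables form the set
$$\mathcal B_s=\{\beta:\ D^*-|S^*|\le s\}.$$
The theorems of [12] concern $\mathcal B_0$. Their robustness experiments permute the first 12 or 15 variables, of which 10 are active, and so produce signals in $\mathcal B_2$ and $\mathcal B_5$.

A procedure is *$(s,\alpha)$-valid* if $\mathrm{FDR}_\beta\le\alpha$ for all $\beta\in\mathcal B_s$. The price is
$$\Delta_s(\alpha)=\inf_{(s,\alpha)\text{-valid procedures}}\ \sup_{\beta\in\mathcal B_s}\big(\mathrm{PR}_\beta-r(\beta)\big).$$

Finally, $\kappa\approx2.51$ is the unique solution in $(2,\infty)$ of $1-2/\kappa=e^{-4/\kappa}$. Equivalently, $\mathbb E\,e^{(z_1^2-2)/\kappa}=1$. Thus $1/\kappa$ is the Cramér–Lundberg exponent of the random walk associated with AIC.

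## 3 Main results under a correct order.

### 3.1 Intuitions.

Suppose that the first $k$ coordinates of $\theta$ are drawn from $\mathcal N(0,t-1)$. Each contributes $(t-1-\log t)/2$ to the Kullback–Leibler divergence from pure noise. A valid procedure can hardly select anything before the total reaches $L$. Meanwhile, omitting a coordinate costs $t-1$ on average and fitting it costs $1$. This suggests the price
$$L\,\max_{t>2}\frac{2(t-2)}{t-1-\log t}=\kappa L,$$
where the maximum is at $t=e^{4/\kappa}\approx4.92$. A single large coordinate would give only $2L$. The hardest signal has about $0.86L$ moderate coordinates.

To attain this price, we keep $K$ close to $2$ and allow a tolerance in the minimization. Raising $K$ demands extra evidence for every variable, whereas a tolerance demands it once.

### 3.2 The exact price.

For $1<K\le2$, define
$$\hat D(K,\alpha)=\min\Big\{d:\ \mathrm{crit}_K(d)\le\min_{d'}\mathrm{crit}_K(d')+\frac{\kappa L}{K-1}\Big\}. \tag{3.1}$$
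This is a smallest accepted rule in the sense of [16]. It also formalizes the practice of preferring a small model whose AIC is nearly minimal [6].

**Algorithm 1.**

1. Set $\eta=1/(2\sqrt L)$, $K=2/(1+\eta)$ and $\hat D=\hat D(K,\alpha)$.
2. Among the weights $1\ge w_1\ge\dots\ge w_q\ge0$ that vanish after $\hat D$, let $\hat w$ minimize the convex function
$$H(w)=\sum_j\big\{(2-y_j^2)w_j-\eta\,y_j^2\,w_j(1-w_j)\big\}.$$
3. Return $\hat S=[\hat D]$ and $X\hat\beta=\sum_j\hat w_jy_ju_j$.

Step 2 is $Q$-aggregation [2, 8] with a small curvature parameter, restricted to a data-dependent list of models.

**Theorem 3.1.** *Let the design be arbitrary.*

1. *For every $\beta\in\mathbb R^q$, Algorithm 1 satisfies $\mathbb P_\beta(\hat D>D^*)\le\alpha$ and*
$$\mathrm{PR}_\beta\le r(\beta)+\kappa L+49\sqrt L .$$
2. *If $q\ge L$, every $(0,\alpha)$-valid procedure has regret at least $\kappa L-C\sqrt L$ at some $\beta\in\mathcal B_0$ with $r(\beta)\le L$.*

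*Hence $|\Delta_0(\alpha)-\kappa L|\le C\sqrt L$ whenever $q\ge L$.*

The two parts are proved in Subsections 6.2 and 6.3. On $\mathcal B_0$, Algorithm 1 bounds the probability of any false discovery. Under a correct order, familywise error control therefore costs no more than FDR control, to first order.

Plain least squares already attains the price on signals with $r(\beta)=O(L)$.

**Proposition 3.2.** *For every design, least squares on the model of dimension $\hat D(2,\alpha)$ is $(0,\alpha)$-valid, and for every $\beta$,*
$$\mathrm{PR}_\beta\le r(\beta)+\kappa L+C\sqrt{r(\beta)+L}.$$

### 3.3 Comparison with the calibration of $K$.

**Proposition 3.3.** *Let the design be arbitrary, $\alpha\le\alpha_0$ and $q\ge1/\alpha$. Suppose that a $(0,\alpha)$-valid procedure selects a model minimizing $\mathrm{crit}_{\hat K}$, where $\hat K>0$ is any function of the data. Then its worst regret on $\mathcal B_0$ is at least $c/\alpha$, whichever estimator it uses within the selected model.*

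The proof is in Subsection 6.4. In this range of $q$ and $\alpha$, the calibration algorithm of [12], or any refinement of it, either exceeds level $\alpha$ somewhere on $\mathcal B_0$ or has worst regret at least $c/\alpha$.

## 4 Trade-off when variables are misplaced.

For $1\le s\le q$, put
$$M=\min\Big(q,\frac s\alpha\Big),\qquad \Psi=M\log\frac{es}{\alpha M}.$$
In particular, $\Psi=s/\alpha$ when $q\ge s/\alpha$.

Under a correct order, evidence for one variable certifies all earlier ones. One possible misplacement removes this implication, because each earlier variable could be the inactive one. Among $D$ variables, each must then be tested at an average level of about $\alpha D/s$. This constraint disappears only when $D$ reaches $s/\alpha$.

### 4.1 Orthogonal designs.

We add a Benjamini–Hochberg step [3], calibrated to $s$ rather than to the number of tests.

**Algorithm 2.**

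1. Compute $\hat D$ and $\hat w$ by Algorithm 1 at level $\alpha/2$.
2. Set $N=2s/\alpha$, $\tau_0=\infty$ and $\tau_i=2\log(N/i)$ for $i\ge1$. Let $R$ be the largest $i\in\{0,\dots,\hat D\}$ such that $\#\{j\le\hat D:y_j^2\ge\tau_i\}\ge i$.
3. Return $\hat S=\{j\le\hat D:y_j^2\ge\tau_R\}$ and $X\hat\beta=\sum_{j\in\hat S}\hat w_jy_ju_j$.

**Theorem 4.1.** *Let the columns of $X$ be orthogonal, $1\le s\le q$ and $\alpha\le\alpha_0$. Then*
$$c\,\Psi\le\Delta_s(\alpha)\le C\,\Psi .$$
*If moreover $q\to\infty$ and $s/(\alpha q)\to\infty$, then*
$$\Delta_s(\alpha)=(2+o(1))\,q\log\frac{s}{\alpha q}.$$
*Algorithm 2 is $(s,\alpha)$-valid and attains both upper bounds.*

The proof occupies Subsections 6.5 and 6.6.

**Remark 4.2.** Suppose that $q\to\infty$ with $\log q=o(L)$. Then $\Delta_1(\alpha)$ and $\Delta_q(\alpha)$ are both equivalent to $2qL$, while $\Delta_0(\alpha)\le(\kappa+o(1))L$. In this regime, protection against one misplaced variable costs as much, to first order, as FDR control over all of $\mathbb R^q$.

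### 4.2 General designs.

**Theorem 4.3.** *Let the design be arbitrary, $1\le s\le q$ and $\alpha\le\alpha_0$. If $s=1$ or $\log(q+1)\le1/\alpha$, then $\Delta_s(\alpha)\ge c\,\Psi$. In particular, $\Delta_1(\alpha)\ge c/\alpha$ for every design with $q\ge1/\alpha$.*

This is proved in Subsection 6.6. By Lemma 6.1(b) below, the worst regret is already approached within $\mathcal B_0$. A procedure that guards against a misplaced variable thus pays this price even on some correctly ordered signals.

## 5 Conclusions.

For small $\alpha$ and enough variables, the trade-off of [12] can be improved to a price of $(\kappa+o(1))\sigma^2\log(1/\alpha)$, and no further. Reaching it requires models outside the path obtained by varying $K$. The logarithmic price also requires an exactly correct order, so the sensitivity to the ranking observed in [12] has a counterpart for every procedure.

The results have several limitations.

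- The variance is assumed known.
- The absolute constants are not optimized, and those of Proposition 3.3 and Theorem 4.3 are very small. The theorems describe the dependence on $\alpha$, $s$ and $q$, and do not rank methods numerically at $\alpha=0.05$.
- As in the theorems of [12], the order constrains only the support. Requiring decreasing magnitudes as well could change the constant $\kappa$ and the rate in Proposition 3.3.
- For $s\ge1$, we give no upper bound for correlated designs.

## 6 Proofs of theoretical results.

### 6.1 Preliminary lemmas.

**Lemma 6.1.** *(a) A $(0,\alpha)$-valid procedure satisfies $\mathbb P_\beta(\bar D>d)\le\alpha(d+1)$ whenever $D^*\le d$.*

*(b) The regret of any procedure has the same supremum on $\mathcal B_0$ as on $\mathbb R^q$.*

*Proof.* (a) If $S^*=[d]$, the false discovery proportion is at least $1/(d+1)$ on $\{\bar D>d\}$, which gives the bound. Such $\beta$ are dense among those with $D^*\le d$, and $\mathbb P_\beta$ is continuous in total variation.

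(b) Vectors with full support belong to $\mathcal B_0$ and are dense. The function $r$ is continuous, and $\beta\mapsto\mathrm{PR}_\beta$ is lower semicontinuous by Fatou's lemma. ∎

**Lemma 6.2.** *Let $\xi_1,\xi_2,\dots$ be independent, with $\mathbb Ee^{h\xi_j}\le1$ for some $h>0$. Then $W=\sup_{k\ge0}\sum_{j\le k}\xi_j$ satisfies $\mathbb P(W>x)\le e^{-hx}$ and $\mathbb EW\le1/h$. The hypothesis holds for*

*(i) $\xi_j=z_j^2-K$ and $h=(K-1)/\kappa$, where $1<K\le2$;*

*(ii) $\xi_j=\pm2(y_jz_j-1)-\eta y_j^2$ and $h=\eta/10$, where $0<\eta\le1/2$.*

*Proof.* The first assertion is the maximal inequality for the nonnegative supermartingale $\exp(h\sum_{j\le k}\xi_j)$.

(i) We have $\log\mathbb Ee^{hz_j^2}=h\varphi(h)$, where $\varphi(h)=\sum_{i\ge0}(2h)^i/(i+1)$. This function is convex on $[0,1/2)$, with $\varphi(0)=1$ and $\varphi(1/\kappa)=2$. Hence $\varphi((K-1)/\kappa)\le K$.

(ii) With $b=\pm2$, write
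$$h\xi_j=Az_j^2+Bz_j-hb-h\eta\theta_j^2,\qquad A=h(b-\eta),\quad B=h\theta_j(b-2\eta).$$
Here $|A|\le5h/2\le1/8$ and $|B|\le3h|\theta_j|$. Therefore
$$\log\mathbb Ee^{Az_j^2+Bz_j}=-\tfrac12\log(1-2A)+\frac{B^2}{2(1-2A)}\le A+\tfrac43A^2+\tfrac23B^2\le A+h\eta+h\eta\theta_j^2 .$$
Since $A+h\eta=hb$, the claim follows. ∎

**Lemma 6.3.** *Let $\lambda=\kappa L/(K-1)$. Then $\hat D(K,\alpha)$ is the smallest $d$ such that*
$$\sum_{d<j\le d'}(y_j^2-K)\le\lambda\quad\text{for all }d'\ge d. \tag{6.1}$$
*It is nondecreasing in each $y_j^2$, and $\mathbb P_\beta(\hat D(K,\alpha)>D^*)\le\alpha$ for every $\beta$.*

*Proof.* Let $d_0$ minimize $\mathrm{crit}_K$. The conditions in (3.1) and (6.1) agree for $d\le d_0$, and both hold at $d_0$. This gives the first claim, and monotonicity follows from it.

If $\hat D>D^*$, then (6.1) fails at $d=D^*$. Since $y_j=z_j$ for $j>D^*$, Lemma 6.2(i) bounds the probability of this failure by $e^{-L}=\alpha$. ∎

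### 6.2 Upper bounds under a correct order.

The statements on false discoveries follow from Lemma 6.3, so only the risks remain.

Let $e^d$ be the indicator vector of $[d]$, and let $d^\circ$ attain the minimum in $r(\beta)$. Expanding the loss $\ell(w)=\sum_j(w_jy_j-\theta_j)^2$ gives
$$\ell(w)=\|\theta\|^2+\sum_j\big\{(2-y_j^2)w_j-y_j^2w_j(1-w_j)+2w_j(y_jz_j-1)\big\}. \tag{6.2}$$
Note that $\mathbb E\,\ell(e^{d^\circ})=r(\beta)$. For $0<\eta\le1/2$, define
$$F_\eta(w)=\sum_j\big\{2(w_j-e^{d^\circ}_j)(y_jz_j-1)-\eta\,y_j^2\,|w_j-e_j^{d^\circ}|\big\},\qquad \Xi_\eta=\max_dF_\eta(e^d).$$
The function $F_\eta$ is affine on $[0,1]^q$, and nonincreasing weights are convex combinations of the $e^d$. So $F_\eta(w)\le\Xi_\eta$ for all such weights. Applying Lemma 6.2(ii) on each side of $d^\circ$ gives
$$\mathbb E\,\Xi_\eta\le20/\eta. \tag{6.3}$$

***Proof of Theorem 3.1, part 1.*** Let $d=\min(d^\circ,\hat D)$, so that $e^d$ is feasible in Step 2. The quadratic part of $H$ is $\eta\sum_jy_j^2w_j^2$. The first-order optimality condition therefore yields
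$$H(\hat w)\le H(e^d)-\eta\sum_jy_j^2(\hat w_j-e_j^d)^2 .$$
We have $1-\eta\ge\eta$, and $(w-e)^2+w(1-w)=|w-e|$ for $e\in\{0,1\}$ and $w\in[0,1]$. Hence
$$H(\hat w)-(1-\eta)\sum_jy_j^2\hat w_j(1-\hat w_j)\le H(e^d)-\eta\sum_jy_j^2|\hat w_j-e_j^d|. \tag{6.4}$$
Next,
$$H(e^d)-H(e^{d^\circ})=\sum_{d<j\le d^\circ}(y_j^2-2)\le(1+\eta)\lambda-\eta\sum_{d<j\le d^\circ}y_j^2. \tag{6.5}$$
This is trivial if $d=d^\circ$. Otherwise $d=\hat D$, and it follows from (6.1) and $(1+\eta)K=2$. In both cases,
$$|\hat w_j-e^{d^\circ}_j|=|\hat w_j-e_j^d|+\mathbf 1\{d<j\le d^\circ\}.$$
Combining (6.2), (6.4) and (6.5), we get
$$\ell(\hat w)-\ell(e^{d^\circ})\le(1+\eta)\lambda+F_\eta(\hat w).$$
By (6.3) and $\eta=1/(2\sqrt L)\le1/2$, the regret is at most
$$\kappa L\frac{(1+\eta)^2}{1-\eta}+\frac{20}\eta\le\kappa L(1+7\eta)+\frac{20}\eta\le\kappa L+49\sqrt L.\qquad∎$$

***Proof of Proposition 3.2.*** Let $\hat D=\hat D(2,\alpha)$ and $G=\sum_jy_j^2|e_j^{\hat D}-e_j^{d^\circ}|$. By (3.1) and (6.2), for any $0<\eta\le1/2$,
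$$\ell(e^{\hat D})-\ell(e^{d^\circ})\le\kappa L+\Xi_\eta+\eta G .$$
If $\hat D\le d^\circ$, then (6.1) gives $G\le2d^\circ+\kappa L\le 2r(\beta)+\kappa L$.

Suppose instead that $k=\hat D-d^\circ>0$. The minimality of $\hat D$ gives $\mathrm{crit}_2(\hat D)<\mathrm{crit}_2(d^\circ)$, that is, $G>2k$. Let
$$W=\max_{d\ge d^\circ}\sum_{d^\circ<j\le d}(z_j^2-7/6),$$
so that $\mathbb EW\le6\kappa$ by Lemma 6.2(i). From $y_j^2\le\frac32z_j^2+3\theta_j^2$ we obtain
$$G\le\tfrac74k+\tfrac32W+3r(\beta)\le\tfrac78G+\tfrac32W+3r(\beta).$$
Thus $G\le12W+24r(\beta)$ in this case.

Altogether $\mathbb EG\le C(r(\beta)+L)$. Take $\eta=\frac12(r(\beta)+L)^{-1/2}$ and apply (6.3). ∎

### 6.3 Lower bound under a correct order.

***Proof of Theorem 3.1, part 2.*** We use the FDR constraint at every dimension, through a change of measure of the kind used in sequential detection [13]. Put
$$t=e^{4/\kappa}=\frac\kappa{\kappa-2},\qquad D=\Big\lfloor\frac{\kappa(L-2\log L)}{t-2}\Big\rfloor .$$
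Since $\kappa<t-2$, we have $0\le D\le L\le q$.

Under $\mathbb P_d$, let $\theta_1,\dots,\theta_d$ be independent $\mathcal N(0,t-1)$ variables and let the other coordinates vanish. Then $S^*=[d]$ almost surely. For $d<D$, the likelihood ratio of the data is
$$\frac{d\mathbb P_D}{d\mathbb P_d}=e^{\Lambda_d/\kappa},\qquad\Lambda_d=\sum_{d<j\le D}(y_j^2-2).$$
Under $\mathbb P_D$, the variable $\Lambda_d$ has mean $(t-2)(D-d)$ and variance at most $2t^2D\le6(t-2)^2D$. Lemma 6.1(a) and Chebyshev's inequality give
$$\mathbb P_D(\bar D>d)\le\mathbb P_D\big(\Lambda_d>(t-2)D\big)+e^{(t-2)D/\kappa}\alpha(d+1)\le\min\Big(1,\frac{6D}{d^2}\Big)+\frac1L .$$
Summing over $0\le d<D$ shows that $J=\min(\bar D,D)$ satisfies $\mathbb E_DJ\le2+5\sqrt D$.

Let $\hat\theta_j=\langle X\hat\beta,u_j\rangle$, which vanishes for $j>\bar D$. For $j\le D$, the posterior mean of $\theta_j$ is $(1-1/t)y_j$. Conditionally on the data and on any randomization, the mean of $(\hat\theta_j-\theta_j)^2-\theta_j^2$ is therefore
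$$\hat\theta_j^2-2(1-1/t)y_j\hat\theta_j\ \ge\ -y_j^2\,\mathbf 1\{j\le J\}.$$
Lemma 6.2(i), applied to the standard Gaussians $y_j/\sqrt t$ with $K=2$, gives
$$\mathbb E_D\sum_{j\le J}y_j^2\le t\,(2\,\mathbb E_DJ+\kappa).$$
Since $r(\beta)\le D$ and $\mathbb E_D\|\theta\|^2=(t-1)D$, the prior mean of the regret is at least
$$(t-2)D-t\,(4+\kappa+10\sqrt D)\ \ge\ \kappa L-C\sqrt L.\qquad∎$$

### 6.4 Calibrations of $K$.

***Proof of Proposition 3.3.*** Let $D=\lfloor\Phi(-8)/\alpha\rfloor-1$. For small $\alpha$ we have $1\le D<q$ and $D\ge c/\alpha$. Take $\theta_D=\sqrt{5D}$, $\theta_{D+1}=7$, and all other coordinates zero.

If $\theta_{D+1}$ were zero, Lemma 6.1(a) would give $\mathbb P(\bar D>D)\le\Phi(-8)$. By the Neyman–Pearson lemma, at our signal $\mathbb P(\bar D>D)\le\Phi(-1)<1/6$.

If $\bar D=D$, comparing the criterion at dimensions $0$, $D$ and $D+1$ gives
$$y_{D+1}^2\le\hat K\le\frac1D\sum_{j\le D}y_j^2 .$$
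The right side has mean $6$, so it exceeds $36$ with probability at most $1/6$. The left side is at most $36$ with probability at most $\Phi(-1)<1/6$. Hence $\mathbb P(\bar D=D)\le1/3$.

It follows that $\bar D<D$ with probability at least $1/2$, and the loss is then at least $\theta_D^2=5D$. The regret is at least $5D/2-(D+1)\ge D/2$. Lemma 6.1(b) concludes the proof. ∎

### 6.5 Upper bounds with misplaced variables.

***Proof of Theorem 4.1, upper bounds.*** By orthogonality, $u_j=X_j/\|X_j\|$. So $\hat\beta$ is supported in $\hat S$, and $y_j=z_j$ for every inactive $j$. The maximality of $R$ gives $|\hat S|=R$.

**FDR.** We use the monotonicity argument of Blanchard and Roquain [5]. Fix a misplaced index $j$ and condition on all other coordinates. By Lemma 6.3, $R=R(v)$ is a nondecreasing function of $v=y_j^2$. The event $j\in\hat S$ requires $v$ to lie in
$$\mathcal V=\{v\ge0:\ v\ge\tau_{R(v)}\}.$$
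If $\mathcal V$ is empty, $j$ is never selected. Otherwise, let $i=R(v_0)\ge1$ be the minimum of $R$ on $\mathcal V$, with $v_0\in\mathcal V$.

Every $v\in\mathcal V$ satisfies $v\ge\tau_i$. Indeed, either $v\ge v_0\ge\tau_i$, or $v<v_0$ and then $R(v)=i$. Consequently
$$\mathbb E\Big[\frac{\mathbf 1\{j\in\hat S\}}{\max(R,1)}\ \Big|\ (y_l)_{l\ne j}\Big]\le\frac{\mathbb P(z_j^2\ge\tau_i)}i\le\frac{e^{-\tau_i/2}}i=\frac1N .$$
There are at most $s$ misplaced indices. Any other false discovery requires $\hat D>D^*$. Therefore $\mathrm{FDR}_\beta\le s/N+\alpha/2=\alpha$ on $\mathcal B_s$.

**Risk.** Let $I=[\hat D]\setminus\hat S$ and $M'=\min(q,\lfloor N\rfloor)$. If $\hat D\ge N$, then $\tau_{\hat D}\le0$ and $I$ is empty. Otherwise $\hat D\le M'$, and for $R<i\le\hat D$ the $i$-th largest of $y_1^2,\dots,y_{\hat D}^2$ is below $\tau_i$. In both cases $I\subset[M']$ and
$$\sum_{j\in I}y_j^2\le\sum_{i\le M'}\tau_i\le\Gamma:=2M'\log(eN/M').$$
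Discarding coordinate $j$ increases the loss by
$$(2\hat w_j-\hat w_j^2)y_j^2-2\hat w_jy_jz_j\le y_j^2+2|y_jz_j|.$$
Put $L'=\log(2/\alpha)$. By Theorem 3.1 and the Cauchy–Schwarz inequality, the regret is at most
$$\kappa L'+49\sqrt{L'}+\Gamma+2\sqrt{\Gamma M'}. \tag{6.6}$$
The function $v\mapsto v\log(eN/v)$ increases on $[1,N]$. It follows that $L'\le\Gamma/2$, $M'\le\Gamma/2$ and $\Gamma\le4\Psi$. Hence (6.6) is at most $C\Psi$.

Finally, suppose that $q\to\infty$ and $\rho=s/(\alpha q)\to\infty$. Then $M'=q$, $\Gamma\sim2q\log\rho$, and $L'\le\log(2\rho q)=o(\Gamma)$. So (6.6) equals $(2+o(1))\,q\log\rho$. ∎

### 6.6 Lower bounds with misplaced variables.

Fix an $(s,\alpha)$-valid procedure and integers $D\le q$ and $1\le k\le\min(s,D)$. Put
$$x=\alpha D/k.$$
For each $U\subset[D]$, let $\mathbb P_U$ be the law obtained from some prior on vectors with support exactly $[D]\setminus U$. An *average over $(T,j)$* will mean the uniform average over $T\subset[D]$ with $|T|=k-1$ and $j\in[D]\setminus T$.

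**Lemma 6.4.** *The average over $(T,j)$ of $\mathbb P_{T\cup\{j\}}(j\in\hat S)$ is at most $x$.*

*Proof.* Let $|U|=k$. Under $\mathbb P_U$, the signal lies in $\mathcal B_s$ and has $D-k$ active variables. If $V=|\hat S\cap U|\ge1$, the false discovery proportion is at least $V/(V+D-k)\ge V/D$. Hence $\sum_{j\in U}\mathbb P_U(j\in\hat S)\le\alpha D$. Each $U$ corresponds to exactly $k$ pairs $(T,j)$. ∎

**Reduction.** We prove the following claim, with absolute constants $c_1,x_1>0$, under the hypotheses on the design of either theorem.

> **Claim.** If $k\le\lceil D/8\rceil$ and $x\le x_1$, then $\mathrm{PR}_\beta\ge c_1D\log(1/x)$ for some $\beta\in\mathcal B_s$ supported in $[D]$.

The claim implies $\Delta_s(\alpha)\ge c\Psi$. To see this, choose $x_0\le\min(x_1,1/(8e))$ with $c_1\log(1/x_0)\ge2$. For $\alpha\le x_0/8$, take
$$D=\min(q,\lfloor x_0s/\alpha\rfloor),\qquad k=\min(s,\lceil D/8\rceil).$$
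Then $x\le x_0$ and $x_0M/2\le D\le M$. Also $D\ge s$, so $k\ge s/8$ and $x\le8\alpha M/s$. Hence
$$\log\frac{es}{\alpha M}\le\log\frac{8e}x\le2\log\frac1x .$$
As $r(\beta)\le D$, the regret is at least $\frac12c_1D\log(1/x)\ge c_1x_0\Psi/8$.

***Proof of Theorem 4.1, lower bounds.*** Assume $x<1$ and write $\zeta(u)=\Phi^{-1}(1-u)$. For $b>0$, let $\mathbb P_U$ correspond to $\theta_j=b$ on $[D]\setminus U$ and $\theta_j=0$ elsewhere.

The laws $\mathbb P_T$ and $\mathbb P_{T\cup\{j\}}$ differ by a shift of $b$ in one coordinate. By the Neyman–Pearson lemma,
$$\mathbb P_T(j\in\hat S)\le f\big(\mathbb P_{T\cup\{j\}}(j\in\hat S)\big),\qquad f(u)=1-\Phi(\zeta(u)-b).$$
The function $f$ is increasing and concave. By Lemma 6.4 and Jensen's inequality, the average of $\mathbb P_T(j\notin\hat S)$ is at least $\Phi(\zeta(x)-b)$. Each omitted active coordinate contributes $b^2$ to the loss. So for some $T$,
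$$\mathrm{PR}_\beta\ge(D-k+1)\,b^2\,\Phi(\zeta(x)-b). \tag{6.7}$$
Since $\zeta(x)^2\sim2\log(1/x)$ as $x\to0$, the choice $b=\zeta(x)$ proves the claim.

For the sharp constant, fix $\delta\in(0,1)$ and take
$$D=q,\qquad k=\min(s,\lceil\delta q\rceil),\qquad b=(1-\delta)\zeta(x).$$
With $\rho=s/(\alpha q)\to\infty$, we have $k\ge\delta s$, and so $x\le1/(\delta\rho)\to0$. By (6.7), the regret is at least $(1-\delta)^3(2+o(1))\,q\log\rho-q$. Letting $\delta\to0$ finishes the proof. ∎

***Proof of Theorem 4.3.*** We prove the claim with $x_1=e^{-10}$. Set
$$a=\tfrac15\log(1/x)-1\ \ge\ \tfrac1{10}\log(1/x).$$
Let $\Pi_U$ be the orthogonal projection onto $E_U=\mathrm{Span}(X_j:j\in[D]\setminus U)$. Under $\mathbb P_U$, draw $X\beta\sim\mathcal N(0,a\Pi_U)$. This is Zellner's $g$-prior [19], and its support is $[D]\setminus U$ almost surely. Let $\mathbb Q$ be the uniform mixture of the $\mathbb P_T$ with $|T|=k-1$.

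**Few variables are selected.** For $j\in[D]\setminus T$, let $v$ be a unit vector of $E_T$ orthogonal to $E_{T\cup\{j\}}$. Under $\mathbb P_T$, the variable $\xi=\langle Y,v\rangle/\sqrt{1+a}$ is standard Gaussian. Whatever the design, the likelihood ratio of the data is
$$\frac{d\mathbb P_T}{d\mathbb P_{T\cup\{j\}}}=(1+a)^{-1/2}e^{a\xi^2/2}.$$
Splitting according to whether $\xi^2>10$ gives
$$\mathbb P_T(j\in\hat S)\le e^{-5}+e^{5a}\,\mathbb P_{T\cup\{j\}}(j\in\hat S).$$
By Lemma 6.4, the average of the right side is at most $2e^{-5}<1/64$.

We now apply Markov's inequality twice under $\mathbb Q$.

- With probability at least $7/8$, at most $D/8$ indices of $[D]\setminus T$ are selected. Since $|T|<D/8$, this gives $|\hat S\cap[D]|\le D/4$.
- With probability at least $7/8$, the false discovery proportion is at most $8\alpha$. Here $8\alpha\le 8x\le1/2$.

On the intersection of these events, $\hat S$ belongs to
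$$\mathcal F=\big\{S\subset[q]:\ |S|\le D/2,\ \ |S\setminus[D]|\le4\alpha D\big\}.$$
This family satisfies
$$|\mathcal F|\le2^D(q+1)^{\lfloor4\alpha D\rfloor}\le e^{5D}.$$
The last inequality is immediate if $\log(q+1)\le1/\alpha$. If $s=1$, it holds because $4\alpha D=4x<1$.

**No set in $\mathcal F$ approximates the signal.** Fix $T$ and $S\in\mathcal F$. The space $E_T\cap\mathrm{Span}(X_j:j\in S)^\perp$ has dimension
$$\nu\ge D-k+1-D/2\ge3D/8 .$$
Under $\mathbb P_T$, the squared norm of the projection of $X\beta$ onto this space has law $a\chi^2_\nu$. It is a lower bound for the loss whenever $\hat S=S$. For $0<\delta<2$,
$$\mathbb P(\chi^2_\nu\le\delta D)\le e^D\,\mathbb Ee^{-\chi_\nu^2/\delta}\le\big(e\,(\delta/2)^{3/16}\big)^D .$$
Fix $\delta$ by $e^6(\delta/2)^{3/16}=1/4$. By a union bound, with probability at least $3/4$ these squared norms exceed $a\delta D$ for all $S\in\mathcal F$ simultaneously.

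Combining the two steps, the loss is at least $a\delta D$ with $\mathbb Q$-probability at least $1/2$. The prior mean of $\mathrm{PR}_\beta$ is therefore at least $(\delta/20)\,D\log(1/x)$, which proves the claim. ∎
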